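# The Worst-Case Cost of Robust Day-Ahead Prices in Smart Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** A supplier who fixes energy prices one day ahead bears the risk of the users' load errors. We determine how much it costs to remove this risk through the price alone. A price is *robust* if it supports the schedules of price-taking users with convex constraints and covers the daily production cost under every admissible additive error. We compare its worst-case total bill with the worst-case cost of a planner who knows the errors in advance.

For every convex cost that vanishes at zero and is positive on the convex hull of the possible loads, some robust price exceeds this benchmark by at most the Jensen ratio of the cost. For quadratic costs and relative error $\rho\le1$, a smallest enclosing ball gives a price with factor $1+\rho^2$, and a distributed algorithm finds it at a linear rate. If the errors are also symmetric, and loads and cost coefficients are nonnegative, we obtain the optimal factor for each $\rho$, which never exceeds $\sqrt2$. All these bounds are attained. In the last setting, the factor is one if the cost is separable and the error set is quadratically convex.

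## I. Introduction

Demand-side management uses prices to coordinate flexible loads, storage and local generation. Users plan best when they know these prices one day ahead. However, such a price is charged on loads that nobody can predict exactly, and the supplier may collect less than it spends. Real-time prices and deviation penalties avoid this loss by handing the risk back to the users.

Zazo, Zazo and Valcarcel Macua [1] proposed to build the worst-case errors into the day-ahead price instead. This raises three questions. Is there a fixed price that protects the supplier against every admissible error? How much does it add to the bills? How can it be computed?

We study these questions for price-taking users with convex constraints and additive errors. Our benchmark $V$ is the worst-case cost of a planner with perfect foresight. No scheme that covers production costs can guarantee a total bill below $V$. We prove the following.

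1. For a convex cost that vanishes at zero and is positive on the convex hull of the possible loads, a robust price exists with bill at most $JV$. Here $J$ is the largest ratio of the mean cost to the cost of the mean load (Theorem 1).
2. For quadratic costs and relative error $\rho\le1$, one convex program gives a price with bill at most $(1+\rho^2)V$. With symmetric errors and nonnegative loads and cost coefficients, the optimal factor is an explicit function $\Gamma(\rho)\le\sqrt2$ (Theorem 2).
3. For separable quadratic costs, we characterize the symmetric error sets for which foresight never lowers the worst-case cost of nonnegative schedules. For these sets the bill equals $V$ whenever the realized loads are nonnegative (Theorem 3).
4. The price in item 2 can be computed from nominal scheduling problems, at a rate per round that is independent of the numbers of users and time slots (Theorem 4).

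For a regulator, these results bound what real-time pricing could save in the worst case. With quadratic costs and a relative error of 10%, the saving is at most 1%.

### A. Related Work

Day-ahead scheduling games with known loads were studied in [2], [3], and deviation penalties were added in [4]. Our starting point is [1], which derives a price from a min-max game with one quadratic error bound per slot. That work analyzes equilibria and reports simulated savings, but it proves neither cost recovery nor a bound on the bills. We keep its fixed price and its alternation between the users and a central unit. We remove the penalties and allow errors that are coupled across users and slots.

Revenue adequacy in every scenario is achieved for wholesale markets in [5], [6], and adaptive robust pricing is proposed in [7]. These designs use real-time settlements or contingent contracts, whereas our price does not depend on the scenario. The authors of [8] bound the inefficiency of robust market equilibria when producers face uncertain costs. Without uncertainty, break-even prices compatible with demand are classical [9].

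In robust optimization, static solutions are within a factor two of adaptive ones for linear problems with symmetric nonnegative right-hand-side uncertainty [10]. Sufficient conditions for the two values to coincide are given in [11]. These results concern a central decision and involve no prices. To our knowledge, the bounds and the characterization below are new.

We borrow several tools. Quadratic convexity comes from minimax estimation [12], and the passage to squared variables from nonconvex quadratic programming [13]. We also use the duality of the smallest enclosing ball [14] and the gradient mapping for minimax problems [15, Sec. 2.3].

Section II describes the model. Section III contains the results and the algorithm, and Section IV gives examples. The longer proofs are in the appendices.

## II. Smart Grid Model

### A. Demand-Side Model

There are $N$ users and $H$ time slots. User $n$ chooses a schedule $l_n$ in a nonempty compact convex set $\Omega_n\subset\mathbb R^H$, which is a single point for a passive user. The aggregate schedule is $L=\sum_nl_n\in\Omega=\sum_n\Omega_n$.

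The realized load of user $n$ is $l_n+\delta_n$. The aggregate error $S=\sum_n\delta_n$ lies in a nonempty compact set $\mathcal S$ that does not depend on the schedules.

Let $\mathcal P$ be a nonempty, convex and weakly compact set of probability distributions on $\mathcal S$. Our main case is the *worst-case model*, in which $\mathcal P$ contains all distributions. A condition on all expectations is then a condition on all scenarios. Smaller sets $\mathcal P$ give stochastic and distributionally robust models.

Inequalities, squares and square roots of vectors are taken componentwise.

### B. Day-ahead Cost Model

Producing the load profile $z$ costs $C(z)$, where $C:\mathbb R^H\to\mathbb R$ is convex and $C(0)=0$. We call the cost *quadratic* if $C(z)=z^TQz$ with $Q$ symmetric positive definite. In that case we write $\langle x,y\rangle=x^TQy$ and $C(z)=\|z\|^2$. The model of [1] has $Q=\operatorname{diag}(K_h)$.

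The central unit posts $p\in\mathbb R^H$, and user $n$ pays $p^T(l_n+\delta_n)$. We call $p$, together with the schedules, a *robust price* if

$$l_n\in\arg\min_{l\in\Omega_n}p^Tl\qquad\forall n,\tag{1}$$

$$E_P\big[p^T(L+S)-C(L+S)\big]\ge0\qquad\forall P\in\mathcal P.\tag{2}$$

Condition (1) is equivalent to $L$ minimizing $p^TL$ over $\Omega$. As in any competitive equilibrium, indifferent users follow the agreed schedule. Condition (2) concerns the whole day, so one slot may compensate for another. The worst-case bill is

$$B=\max_{P\in\mathcal P}E_P\,p^T(L+S).\tag{3}$$

### C. Real-time Benchmark

A planner who knows $S$ in advance can reschedule all users. Define

$$C^\star(S)=\min_{L\in\Omega}C(L+S),\qquad V=\max_{P\in\mathcal P}E_P\,C^\star(S).\tag{4}$$

Every scheme whose payments cover the production cost has worst-case payments of at least $V$. This includes real-time prices, penalties and direct load control. In particular, $B\ge V$.

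## III. Worst-Case Analysis of the Robust Price

### A. Convex Production Costs

Conditions (1) and (2) are coupled: the price determines the schedules, and the schedules determine which errors are dangerous. We resolve this by pricing at the mean load of a least favorable distribution.

When $C>0$ on $Z=\Omega+\operatorname{conv}\mathcal S$, define the *Jensen ratio*

$$J=\max_{L\in\Omega,\;P\in\mathcal P}\frac{E_P\,C(L+S)}{C(L+E_PS)}\ \ge1.\tag{5}$$

**Theorem 1.** *Assume that $C>0$ on $Z$. The following holds:*

a) *There is a robust price with $B\le JV$.*

b) *Suppose that user $n$ also bears a continuous convex private cost $c_n(l_n)\ge0$, and add $\sum_nc_n$ to the planner's objective in (4). Then there are a price $p$, a fixed lump sum $f\in\mathbb R$, and schedules minimizing $c_n(l_n)+p^Tl_n$, such that the payment $p^T(L+S)+f$ covers the cost in the sense of (2). For every $S\in\mathcal S$, payments plus private costs are at most $C^\star(S)+(J-1)V$.*

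c) *For every value $J\ge1$ there is a two-slot quadratic market with this Jensen ratio in which every cost-recovering scheme that fixes the schedules in advance has worst-case payments of at least $JV$.*

*Proof.* We prove a) here, and b) and c) in Appendix A. Let $G$ be a compact convex set containing $\partial C(z)$ for all $z\in Z$. For $(L,P,g)\in\Omega\times\mathcal P\times G$, put

$$m=L+E_PS,\qquad\theta=\frac{E_P\,C(L+S)}{\max\{g^Tm,\,C(m)\}}>0.$$

Both are continuous functions of $(L,P,g)$. Map this triple to the set

$$\arg\min_{L'\in\Omega}g^TL'\ \times\ \arg\max_{P'\in\mathcal P}E_{P'}\big[C(L+S)-\theta g^T(L+S)\big]\ \times\ \partial C(m).$$

This correspondence has a closed graph and nonempty convex values. Its domain is a compact convex subset of a locally convex space, so it has a fixed point $(L,P,g)$ by the Kakutani–Fan–Glicksberg theorem [16].

Set $p=\theta g$. Then (1) holds. Since $g\in\partial C(m)$ and $C(0)=0$, we have $g^Tm\ge C(m)$. Hence $\theta\le J$ and $p^Tm=E_PC(L+S)$. The expected loss is therefore zero under $P$. Because $P$ maximizes this loss, (2) follows.

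For all $L'\in\Omega$ and $S\in\mathcal S$,

$$C(L'+S)\ge C(m)+g^T(L'+S-m)\ge C(m)+g^T(L+S-m).\tag{6}$$

Let $T=\max_{P'}E_{P'}\,g^T(L+S-m)$. Taking $P'=P$ shows that $T\ge0$, and (6) gives $V\ge C(m)+T$. Thus

$$B=E_PC(L+S)+\theta T\le J\big(C(m)+T\big)\le JV.\qquad\blacksquare$$

The premium is of second order in the errors when the cost is smooth. Indeed, if $\nabla C$ is $\Lambda$-Lipschitz in the Euclidean norm, then $J\le1+\Lambda\max_{\mathcal S}\|S\|_2^2/(2\min_ZC)$.

### B. Quadratic Production Costs

For quadratic costs, a convex program replaces the fixed point. Define

$$d(x)=\min_{L\in\Omega}\|L+x\|,\qquad r(x)^2=\max_{P\in\mathcal P}E_P\|S-x\|^2,\tag{7}$$

and let $L(x)$ be the minimizer in $d(x)$. This is the nominal optimal schedule in the presence of a base load $x$.

The function $r(x)^2-\|x\|^2$ is convex, so $r$ has a unique minimizer. Moving a constant vector from the errors to the passive load does not change the market, so we may assume that this minimizer is $0$. This is automatic for symmetric errors. With $\sigma=r(0)$, we then have

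$$r(x)^2\ge\sigma^2+\|x\|^2.\tag{8}$$

Let $\ell=d(0)$, which we assume to be positive. The *relative error* is $\rho=\sigma/\ell$.

For any $x$, put $q=L(x)+x$. The price $p=2Qq$ satisfies (1) with schedule $L(x)$, by the optimality condition in (7). The supplier's loss at $z=L(x)+S$ is

$$C(z)-p^Tz=\|z-q\|^2-\|q\|^2=\|S-x\|^2-d(x)^2.\tag{9}$$

Thus $p$ is robust exactly when $r(x)\le d(x)$. We choose $x^*$ to minimize the convex function

$$F(x)=\max\{d(x)^2,\,r(x)^2\},\tag{10}$$

and set $L^*=L(x^*)$, $q^*=L^*+x^*$ and $p^*=2Qq^*$. In the worst-case model, $q^*$ is the center of the smallest ball that contains the origin and one of the sets $L+\mathcal S$, $L\in\Omega$.

**Lemma 1.** *Let $\rho\le1$. There are $P^*\in\mathcal P$ and $\theta\in[\frac12,1]$ such that, with $m=L^*+E_{P^*}S$ and $t=(E_{P^*}\|L^*+S-m\|^2)^{1/2}/\|m\|$:*

a) *$d(x^*)=r(x^*)$, $q^*=\theta m$ and $2\theta=1+t^2$.*

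b) *$\|m\|\ge\ell$ and $t\le\rho$.*

c) *$F(x)\ge F(x^*)+\theta\|x-x^*\|^2$ for all $x$. In particular, $x^*$ is unique.*

*Proof.* See Appendix B. $\blacksquare$

For $\rho\in[0,1]$, let

$$\Gamma(\rho)=\frac{1+\rho^2}{\sqrt{1+\big((2\rho-1)^+\big)^2}}.\tag{11}$$

This function increases from $1$ to $\sqrt2$. On $[\frac12,1]$, the derivative of $\Gamma^2$ has the sign of $(1-\rho)^2(2\rho+1)$.

**Theorem 2.** *For a quadratic cost with $\ell>0$, the following holds:*

a) *If $\rho\le1$, then $p^*$ is a robust price and $B\le(1+\rho^2)V$.*

b) *Suppose that $Q$ has nonnegative entries, that $\mathcal S$ and $\mathcal P$ are invariant under $S\mapsto-S$, and that $L+S\ge0$ for all $L\in\Omega$, $S\in\mathcal S$. Then $\rho\le1$, and $p^*$ has*
$$B\le\Gamma(\rho)\,V\le\sqrt2\,V.$$

c) *For each $\rho\in[0,1]$, the factors $1+\rho^2$ and $\Gamma(\rho)$ are optimal. In each case there is a two-slot worst-case market satisfying the hypotheses in which no robust price does better.*

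*Proof.* The price is robust by (9) and Lemma 1a. Since $q^*=\theta m$, the schedule $L^*$ minimizes $\langle m,\cdot\rangle$ over $\Omega$. Hence

$$\langle m,L^*+S\rangle\le\langle m,L(S)+S\rangle\le\|m\|\,d(S).$$

Also, $E_P\,d(S)\le\sqrt V$ for every $P\in\mathcal P$, because $C^\star=d^2$. Taking expectations under $P^*$, and then under an arbitrary $P$, gives

$$\|m\|\le\sqrt V,\qquad B\le(1+t^2)\,\|m\|\sqrt V.\tag{12}$$

Part a) follows from $t\le\rho$. Parts b) and c) are proved in Appendix C. $\blacksquare$

The restriction on $\rho$ is needed. If $H=1$, $\Omega=\{1\}$ and $\mathcal S=\{\pm\rho\}$ with $\rho>1$, no price covers both scenarios.

### C. Error Sets with No Premium

In this subsection we use the worst-case model, with $\mathcal S=-\mathcal S$ and $Q=\operatorname{diag}(K_h)$. We call $\mathcal S$ *quadratically convex* if, for all $S,S'\in\mathcal S$ and $\lambda\in[0,1]$, some $S''\in\mathcal S$ satisfies

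$$S''\ge\sqrt{(1-\lambda)S^2+\lambda S'^2}.\tag{13}$$

This is a one-sided version of the notion in [12]. It determines when foresight has no worst-case value.

**Theorem 3.** *Let $\mathcal S=-\mathcal S$ be compact. The following holds:*

a) *$\mathcal S$ is quadratically convex if and only if*
$$\min_{L\in\Omega}\max_{S\in\mathcal S}C(L+S)=\max_{S\in\mathcal S}\min_{L\in\Omega}C(L+S)\tag{14}$$
*for all coefficients $K_h>0$ and all nonempty compact convex sets $\Omega\subset\mathbb R_+^H$.*

b) *If $\mathcal S$ is quadratically convex, $\ell>0$, and $L+S\ge0$ for all $L\in\Omega$, $S\in\mathcal S$, then $p^*$ has $B=V$. Moreover, $p^*=Q(L^*+\hat S)$ for an error $\hat S$ that maximizes $C(L^*+S)$.*

*Proof.* See Appendix D. $\blacksquare$

In b), the average costs of a single scenario cover the daily cost of all scenarios, even though other errors may be larger in individual slots. The converse in a) uses schedules so small that realized loads can be negative. We do not claim that quadratic convexity is necessary for $B=V$ under the sign condition of b).

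The class is large. Suppose that the joint errors $\delta\in\mathbb R^{NH}$ range over a bounded set given by any number of constraints

$$\delta^TM_j\,\delta\le b_j,\tag{15}$$

where each $M_j$ is symmetric with nonpositive off-diagonal entries. This covers quadratic budgets per slot, per user and per feeder, ramp limits on the errors, and the ellipsoids of positively correlated first-order autoregressions.

To verify (13), take feasible $\delta,\delta'$ and put $\delta''=\sqrt{(1-\lambda)\delta^2+\lambda\delta'^2}$. The Cauchy–Schwarz inequality gives $\delta''_i\delta''_k\ge(1-\lambda)\delta_i\delta_k+\lambda\delta'_i\delta'_k$, with equality for $i=k$. So $\delta''$ satisfies (15), and Minkowski's inequality gives (13) for $S''=\sum_n\delta''_n$.

### D. Users Who Anticipate the Price

In [1], [3], users account for their own effect on the price while the error terms are held fixed. For quadratic costs, this behavior adds one term to the bound.

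**Proposition 1.** *Let $C$ be quadratic and positive on $Z$, and let $\eta=\frac12\sum_n\max_{l\in\Omega_n}\|l\|^2$. There are $P\in\mathcal P$, a Nash equilibrium of the game with costs $\langle L+E_PS,\,l_n\rangle$, and a positive multiple $p$ of $Q(L+E_PS)$, such that (2) holds and $B\le J(V+\eta)$.*

*Proof.* See Appendix A. $\blacksquare$

If the individual schedules are bounded and $V$ grows like $N^2$, then $\eta/V=O(1/N)$.

### E. Distributed Robust Algorithm

Problem (10) separates the private constraints, which enter only through $d$, from the error model, which enters only through $r$.

**Algorithm 1.** Distributed computation of the robust price

- (S.1) Set $k=0$ and $x^0=0$.
- (S.2) The users solve the nominal problem with base load $x^k$ and report the aggregate $L^k=L(x^k)$.
- (S.3) Set $q^k=L^k+x^k$ and $p^k=2Qq^k$. Stop if the loss $r(x^k)^2-d(x^k)^2$ and the last change in $x^k$ are small enough.
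- (S.4) The central unit computes the minimizer $x^{k+1}$ of $M_k(x)=\max\{\|L^k+x\|^2,\,r(x)^2\}$.
- (S.5) Increase $k$ by one and return to (S.2).

Step (S.2) is the deterministic problem treated by distributed methods such as [2], [17]. Step (S.4) is a convex problem in $H$ variables. It is a second-order cone program for a finite list of scenarios, and a semidefinite program for an ellipsoid. For general polytopes, evaluating $r$ is NP-hard.

**Theorem 4.** *Assume the hypotheses of Theorem 2a, and that (S.2) and (S.4) are solved exactly. Let $e_k=(2/3)^{k/2}\ell$. Then:*

a) *$x^k$, $L^k$ and $q^k$ are within $e_k$ of $x^*$, $L^*$ and $q^*$, respectively.*

b) *Each $p^k$ satisfies (1), and the supplier's worst-case loss is at most $4\ell e_k$.*

*Proof.* The function $d^2$ is convex with gradient $2(L(x)+x)$. Therefore

$$d(x)^2\le\|L^k+x\|^2\le d(x)^2+\|x-x^k\|^2.$$

The function $M_k(x)-\|x\|^2$ is also convex. Combining these facts with Lemma 1c,

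$$F(x^*)+\|x^*-x^k\|^2\ge M_k(x^*)\ge M_k(x^{k+1})+\|x^*-x^{k+1}\|^2\ge F(x^*)+\tfrac32\|x^*-x^{k+1}\|^2.$$

By (8), $\|x^*\|^2\le F(x^*)\le F(0)=\ell^2$, so $\|x^k-x^*\|\le e_k$. The maps $x\mapsto-L(x)$ and $x\mapsto L(x)+x$ are the projection onto $-\Omega$ and its residual. Both are nonexpansive, which proves a).

By (9), the worst-case loss is $r(x^k)^2-d(x^k)^2$. The functions $r$ and $d$ are 1-Lipschitz and share a value of at most $\ell$ at $x^*$. Since $e_k\le\ell$, part b) follows. $\blacksquare$

## IV. Examples

### A. Comparison with the Min-max Game Price

The constraints $\sum_n\delta_n(h)^2\le\alpha(h)$ of [1] give the box $|S_h|\le R_h=\sqrt{N\alpha(h)}$. If the realized loads are nonnegative, Theorem 3 gives $L^*=L(R)$, $p^*=Q(L^*+R)$ and $B=V$.

The price in [1] uses $\mathbf 1^T\delta^*(h)$ in place of $R_h$. There, $\delta^*(h)$ has Euclidean norm $\sqrt{\alpha(h)}$ and is proportional to $L_h\mathbf 1+l(h)+(\mathbf 1\mathbf 1^T-I)\delta^*(h)$, where $l(h)$ lists the users' loads in slot $h$. Unless these loads are all equal, $\delta^*(h)$ is not parallel to $\mathbf 1$, so $\mathbf 1^T\delta^*(h)<R_h$. The energy charge then falls short of the cost at $S=R$, and the difference is left to the penalty terms.

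### B. Comparison with Slot-by-Slot Protection

Let $H=24$, $Q=I$ and $\Omega=\{\mathbf 1\}$. Let $\mathcal S$ be the ball of radius $0.1\sqrt{24}$, so that $\rho=0.1$. Covering each slot separately requires $p_h\ge1+0.1\sqrt{24}\approx1.49$. Theorem 3 gives $p^*_h=1.1$, which covers the daily cost in every scenario and has $B=V$. Slot-by-slot protection is about 35% more expensive.

## V. Conclusion

A single day-ahead price can protect a supplier with convex costs against all admissible load errors, under the positivity assumption of Theorem 1. We found the optimal worst-case premium in terms of the Jensen ratio and, for quadratic costs, in terms of the relative error. For separable quadratic costs and nonnegative loads, it vanishes on the error sets (15).

The guarantees concern the total bill, and they do not bound the premium paid by an individual user. Our algorithm covers quadratic costs only. Computing the price of Theorem 1 efficiently for other costs remains open.

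## Appendix A

*Proof of Theorem 1b.* Repeat the fixed-point argument on $\prod_n\Omega_n\times\mathcal P\times G$. Replace $\theta$ by $1$, and let user $n$ minimize $c_n(l_n)+g^Tl_n$. At a fixed point, set

$$p=g,\qquad\gamma=E_PC(L+S)-C(m),\qquad f=E_PC(L+S)-g^Tm.$$

The expected loss is zero under the maximizing distribution $P$, so the cost is covered. Let $W=\sum_nc_n(l_n)$. Adding private costs to (6) gives

$$C^\star(S)\ge W+C(m)+g^T(L+S-m)=W+p^T(L+S)+f-\gamma.$$

Taking the expectation under $P$ yields $V\ge C(m)$. Hence $\gamma\le(J-1)C(m)\le(J-1)V$. $\blacksquare$

*Proof of Theorem 1c.* Let $H=2$ and $Q=I/2$, so that $e=(1,1)$ and $e'=(1,-1)$ are orthonormal. For $\rho\ge0$, take the worst-case model with

$$\Omega=\{e+se':|s|\le\rho\},\qquad\mathcal S=\{\pm\rho e'\}.\tag{16}$$

Every point of $Z$ has norm at least one, and the variance of $S$ is at most $\rho^2$. Both bounds are attained for $s=0$ and the uniform distribution, so $J=1+\rho^2$. The planner cancels the error, so $V=1$. A fixed schedule has average cost $1+s^2+\rho^2\ge J$ over the two scenarios. $\blacksquare$

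*Proof of Proposition 1.* In the proof of Theorem 1a, use the individual schedules as variables. Replace the first factor of the correspondence by the users' best responses, which are convex-valued and have a closed graph. A fixed point gives a Nash equilibrium and a price $p=2\theta Qm$ satisfying (2), with $2\theta=E_PC(L+S)/C(m)\le J$.

The equilibrium conditions are $\langle m+l_n,\,l_n'-l_n\rangle\ge0$ for $l_n'\in\Omega_n$. They imply

$$\langle m,l_n-l_n'\rangle\le\langle l_n,l_n'-l_n\rangle\le\tfrac14\|l_n'\|^2.$$

Summing over the users, we obtain for every $L'\in\Omega$

$$2\langle m,L+S\rangle\le2\langle m,L'+S\rangle+\eta\le\|m\|^2+\|L'+S\|^2+\eta.$$

Let $y=\max_{P'}E_{P'}\langle m,L+S\rangle$, so that $y\ge\|m\|^2$. Minimizing over $L'$ and taking expectations gives $2y\le y+V+\eta$. Finally, $B=2\theta y\le J(V+\eta)$. $\blacksquare$

## Appendix B

*Proof of Lemma 1.* By (8), $F$ is coercive and has a minimizer $x^*$. Its minimum is positive, since $F(x^*)=0$ would force $x^*=0$ and $\ell=0$.

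The expectation in (7) depends on $P$ only through $E_PS$ and $E_P\|S\|^2$. These moments range over a compact convex set. By Danskin's theorem [18], the subgradients of $r^2$ at $x$ are the vectors $2(x-E_PS)$ for which $P$ attains $r(x)$.

Optimality therefore gives $\theta\in[0,1]$ and a distribution $P^*$ attaining $r(x^*)$, with mean $\bar S$, such that

$$(1-\theta)q^*+\theta(x^*-\bar S)=0.\tag{17}$$

Here $d(x^*)^2=F(x^*)$ if $\theta<1$, and $r(x^*)^2=F(x^*)$ if $\theta>0$.

If $\rho=1$, then $x^*=0$ by (8), and $d(0)=r(0)$. We may take $\theta=1$, because $0$ minimizes $r$.

If $\rho<1$, then $0<\theta<1$. Indeed, $\theta=0$ would give $F(x^*)=\|q^*\|^2=0$. The value $\theta=1$ would make $x^*$ minimize $r$, giving $x^*=0$ and $\sigma\ge\ell$. Thus $d(x^*)=r(x^*)$ in both cases.

Since $x^*-\bar S=q^*-m$, equation (17) reads $q^*=\theta m$. In particular, $m\ne0$. The identity $\|q^*\|^2=E_{P^*}\|L^*+S-q^*\|^2$ becomes $2\theta\|m\|^2=(1+t^2)\|m\|^2$. This proves a) and $\theta\ge\frac12$.

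For b), inequality (8) and $E_{P^*}\|S\|^2\le\sigma^2$ give

$$\sigma^2+\|x^*\|^2\le r(x^*)^2\le\sigma^2-2\langle\bar S,x^*\rangle+\|x^*\|^2,$$

so $\langle\bar S,x^*\rangle\le0$. Substituting $x^*=\theta\bar S-(1-\theta)L^*$ yields

$$(1-\theta)\langle\bar S,L^*\rangle\ge\theta\|\bar S\|^2.$$

Hence $\langle\bar S,L^*\rangle\ge0$; for $\theta=1$ this holds because $\bar S=0$. It follows that $\|m\|\ge\|L^*\|\ge\ell$. The variance of $S$ is at most $\sigma^2$, so $t\le\rho$.

For c), the function $(1-\theta)d(x)^2+\theta E_{P^*}\|S-x\|^2$ is a lower bound on $F$ and agrees with it at $x^*$. It is the sum of $\theta\|x\|^2$ and a convex function, and its gradient vanishes at $x^*$ by (17). $\blacksquare$

## Appendix C

*Proof of Theorem 2b.* The inner product of two nonnegative vectors is nonnegative, because $Q$ has nonnegative entries. Thus $\|L\|^2-\|S\|^2=\langle L+S,L-S\rangle\ge0$, which gives $\rho\le1$.

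Rescale $\Omega$ and $\mathcal S$ so that $\|m\|=1$. We will prove that

$$V\ge1+\big((2t-1)^+\big)^2.\tag{18}$$

Together with (12), this gives $B/V\le\Gamma(t)\le\Gamma(\rho)$. For $t\le\frac12$, inequality (18) is part of (12). So let $\beta=2t-1\in(0,1]$.

Put $R_h=\max_{\mathcal S}|S_h|$. The hypotheses imply $L\ge R$ for all $L\in\Omega$, and $R\pm S\ge0$ for all $S\in\mathcal S$. For $\lambda,\gamma\ge0$, let $\phi=\lambda m+\gamma(R+S)$. Every $L\in\Omega$ satisfies

$$\langle m,L+S\rangle\ge\langle m,L^*+S\rangle,\qquad\langle R+S,L+S\rangle\ge\|R+S\|^2.$$

Using $\|L+S\|^2\ge2\langle\phi,L+S\rangle-\|\phi\|^2$, we obtain

$$C^\star(S)\ge2\lambda\langle m,L^*+S\rangle-\lambda^2-2\lambda\gamma\langle m,R+S\rangle+\gamma(2-\gamma)\|R+S\|^2.\tag{19}$$

Choose $\lambda=1-\beta$ and $\gamma=\beta/t$. Then

$$2\lambda-\lambda^2=2\lambda t=1-\beta^2,\qquad\gamma(2-\gamma)=\beta/t^2.$$

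Define vectors $u$ and $w$ by $R+\bar S=t(m+u)$ and $R-\bar S=t(m+w)$. Under $P^*$, the variance of $S$ is $t^2$ and $E\langle m,L^*+S\rangle=1$. Averaging (19) under $P^*$ gives

$$V\ge1+\beta^2+2\beta^2\langle m,u\rangle+\beta\|u\|^2.\tag{20}$$

The reflection of $P^*$ also belongs to $\mathcal P$, and $\langle m,L^*-\bar S\rangle=1-t\langle m,u-w\rangle$. Averaging (19) under the reflection gives

$$V\ge1+\beta^2+2\beta^2\langle m,w\rangle+\beta\|w\|^2-(1-\beta^2)\langle m,u-w\rangle.\tag{21}$$

Adding (20) and $\beta^2$ times (21) yields

$$(1+\beta^2)(V-1-\beta^2)\ge\beta^2(1+\beta^2)\langle m,u+w\rangle+\beta\|u\|^2+\beta^3\|w\|^2.\tag{22}$$

On the other hand,

$$0\le E_{P^*}\langle R+S,R-S\rangle=t^2\big(\langle m+u,m+w\rangle-1\big),$$

so $\langle m,u+w\rangle\ge-\|u\|\|w\|$. Since $\beta\|u\|^2+\beta^3\|w\|^2\ge2\beta^2\|u\|\|w\|$ and $\beta\le1$, the right side of (22) is nonnegative. This proves (18). $\blacksquare$

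*Proof of Theorem 2c.* Market (16) has $\ell=1$ and $\sigma=\rho$, so it proves optimality of $1+\rho^2$.

For $\Gamma$, keep $Q$, $e$ and $e'$. Put $\tau=\sqrt{1+((2\rho-1)^+)^2}-1$, which lies in $[0,\rho]$, and take

$$\Omega=\{e+se':|s|\le1-\rho\},\qquad\mathcal S=\{\pm\rho e',\,\pm\tau e\}.$$

All realized loads are nonnegative, and $\ell=1$, $\sigma=\rho$. Moreover, $C^\star(\pm\rho e')=C^\star(\tau e)=(1+\tau)^2=V$.

Let $p$ be any robust price, with schedule $L=e+se'$. Averaging (2) over the scenarios $\pm\rho e'$ gives $p^TL\ge1+\rho^2$. Since $e\in\Omega$, condition (1) gives $p^Te\ge p^TL$. Therefore

$$B\ge p^T(L+\tau e)\ge(1+\tau)(1+\rho^2)=\Gamma(\rho)V.\qquad\blacksquare$$

## Appendix D

*Proof of Theorem 3a, sufficiency.* Let

$$Y=\{y\ge0:\sqrt y\le S\text{ for some }S\in\mathcal S\}.$$

This set is compact. By (13), it is convex and contains $S^2$ for every $S\in\mathcal S$.

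On $\Omega\times Y$, the function $\Phi(L,y)=\sum_hK_h(L_h+\sqrt{y_h})^2$ is continuous, convex in $L$ and concave in $y$. By the minimax theorem it has a saddle point $(\hat L,\hat y)$. Since $\Phi$ is strictly increasing in each $y_h$, the vector $\hat S=\sqrt{\hat y}$ belongs to $\mathcal S$. For all $S\in\mathcal S$ and $L\in\Omega$,

$$C(\hat L+S)\le\Phi(\hat L,S^2)\le C(\hat L+\hat S)\le C(L+\hat S).\tag{23}$$

This proves (14). $\blacksquare$

*Proof of Theorem 3b.* The hypotheses give $\Omega\subset\mathbb R_+^H$, so the saddle point above exists. Let $\hat z=\hat L+\hat S$ and $\hat p=Q\hat z$. By (23), $\|\hat z\|^2=V$ and $\langle\hat z,L-\hat L\rangle\ge0$ on $\Omega$. Hence (1) holds. Also, $\hat p^T(\hat L+S)\le\|\hat z\|\,\|\hat L+S\|\le V$ for all $S$.

We now verify (2). Slots in which all errors vanish contribute nothing to the sums below, and we omit them. In every other slot, $\hat L_h\ge R_h>0$, where $R_h=\max_{\mathcal S}|S_h|$. In these slots $\hat S_h>0$ as well. Otherwise $\Phi(\hat L,\cdot)$ would have slope $+\infty$ from $\hat y$ toward any $S^2$ with $S_h\ne0$.

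Optimality of $\hat y$ gives, for every $S\in\mathcal S$,

$$\sum_hK_h\frac{\hat z_h}{\hat S_h}\big(S_h^2-\hat S_h^2\big)\le0.$$

Put $D=S-\hat S$. Since $\hat L\ge R\ge\hat S$, we have $\hat z_h\ge2\hat S_h$. Therefore

$$C(\hat L+S)-\hat p^T(\hat L+S)=\sum_hK_h\big(\hat z_hD_h+D_h^2\big)\le\sum_hK_h\frac{\hat z_h}{2\hat S_h}\big(2\hat S_hD_h+D_h^2\big)\le0,$$

because $2\hat S_hD_h+D_h^2=S_h^2-\hat S_h^2$. Thus $\hat p$ is robust and has $B=V$.

It remains to identify $\hat p$ with $p^*$. For $\hat x=\hat z/2-\hat L$ we have $L(\hat x)=\hat L$, and (9) gives $F(\hat x)=d(\hat x)^2=V/4$. For every $x$,

$$\sqrt V=\max_Sd(S)\le d(x)+r(x)\le2\sqrt{F(x)}.$$

So $\hat x$ minimizes $F$, and $\hat x=x^*$ by Lemma 1c. $\blacksquare$

*Proof of Theorem 3a, necessity.* Assume (14). Let $u$ be the right side of (13) for given $S$, $S'$ and $\lambda$. Fix $\epsilon>0$, and put $L=\epsilon\mathbf 1$ and $w=\sqrt{u^2+\epsilon^2\mathbf 1}$.

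For a probability vector $\pi>0$, use the coefficients $K_h=\pi_h/w_h^2$. Let $A(\pi)$ be the set of maximizers of $\|z\|^2$ over $L+\mathcal S$, and let $\mu$ be the maximum. By the symmetry of $\mathcal S$, every $z\in A(\pi)$ satisfies $\|z\|^2\ge\|L\|^2+\|u\|^2=1$ and $\langle L,z-L\rangle\ge0$. With $\zeta_h=z_h/w_h$, this implies

$$\sum_h\pi_h\zeta_h^2\ge1,\qquad\sum_h\pi_h\zeta_h/w_h\ge0.\tag{24}$$

*Step 1: every $a\in\operatorname{conv}A(\pi)$ is a positive multiple of a point of $A(\pi)$.* Write $a=\sum_i\alpha_iz_i$ as a convex combination of points of $A(\pi)$, and take

$$\Omega=\{L+y:\|y\|_\infty\le\epsilon,\ \langle a,y\rangle\ge0\}\subset\mathbb R_+^H.$$

The worst-case cost of a schedule $L+y\in\Omega$ is at least $\sum_i\alpha_i\|z_i+y\|^2\ge\mu$. The schedule $L$ attains $\mu$.

By (14), some $\tilde S\in\mathcal S$ has $C^\star(\tilde S)=\mu$. Then $z=L+\tilde S$ lies in $A(\pi)$, and $L$ is an optimal schedule for $\tilde S$. Hence $\langle z,y\rangle\ge0$ whenever $\langle a,y\rangle\ge0$. So $z$ is a nonnegative multiple of $a$, and $z\neq0$ by (24).

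*Step 2.* For $0<\kappa<1/H$, let $\Pi_\kappa$ be the set of probability vectors with all entries at least $\kappa$. On $\Pi_\kappa\times\operatorname{conv}(L+\mathcal S)$, consider the correspondence

$$(\pi,a)\mapsto\Big(\arg\min_{\pi'\in\Pi_\kappa}\sum_h\pi'_ha_h/w_h\Big)\times\operatorname{conv}A(\pi).$$

It has a closed graph and nonempty convex values, so it has a fixed point. By Step 1, there is $z\in A(\pi)$ such that $\pi$ minimizes $\sum_h\pi_h\zeta_h$ over $\Pi_\kappa$.

Let $\kappa\to0$ along a subsequence on which $(\pi,z)$ converges. In the limit, (24) still holds, and $\pi$ is supported on the slots where $\zeta_h$ is smallest. The second inequality in (24) gives $\min_h\zeta_h\ge0$. The first then gives $\min_h\zeta_h\ge1$.

Thus the point $z-L\in\mathcal S$ satisfies $z-L\ge w-\epsilon\mathbf 1\ge u-\epsilon\mathbf 1$. Letting $\epsilon\to0$ and using the compactness of $\mathcal S$ proves (13). $\blacksquare$
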